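# Exact Inference on the Square Grid below the Forward-Backward Exponent

Claude

*Autonomous unpublished manuscript*

Abstract: *Consider a hidden causal Markov field with $c$ states on an $n\times n$ grid, the predecessors of a pixel being its upper and left neighbours. The forward-backward method on rows, columns or diagonals gives the posterior probabilities of all pixels in about $c^n$ arithmetic operations. We show that $c^{(1-\varepsilon)n}$ operations suffice for $n\ge n_0$, where $\varepsilon>0$ and $n_0$ are absolute constants ($\varepsilon$ is extremely small). The computation is exact and deterministic, and the transition and noise probabilities are arbitrary. It uses subtraction, without which the underlying sum, for arbitrary weights, requires $c^n$ operations. For non-causal fields with pair interactions between 4-adjacent pixels and $n$ large, we obtain the explicit exponents $(1-10^{-7})n$ on the square and $(2-3\cdot10^{-5})n$ on the torus.*

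## I. Introduction

In a hidden Markov chain, Baum's forward-backward algorithm [4] gives the posterior probability of every state in linear time. Ronse [17] asked how far it extends to causal fields on other structures. He obtained it for bottom-up trees, but the case which matters for images, the grid of Abend, Harley and Kanal [1], remained exponential. There one can only regard the rows, the columns or the secondary diagonals as a Markov chain with vector states ([9] and [17, Proposition 15]). For $n\times n$ pixels and $c$ states this costs $c^n$ operations, up to a factor polynomial in $n$ and $c$.

Inference on grids with arbitrary weights is NP-hard (see [7]), so polynomial time is not to be expected, and the question is the value of the exponent. Transfer matrices [5] and junction trees [13] also give $c^n$. To our knowledge, no exponentially faster method has been given for general weights. For a fixed graph and a growing number of states, tree decompositions are known to be optimal among methods without subtraction [12].

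Two recent developments come close to this question. Sums of products of $v$ factors of bounded size can now be evaluated in time $2^{o(v)}$; see [20], and a theorem of OpenAI quoted as Lemma 3.4 in [18]. The exponent in [20] is smaller than $v$ by a power of $\log v$, whereas on the grid the forward-backward exponent is already $n=\sqrt v$. Second, the permanent, which is a particular sum on a grid [6], can be computed in $O((2-\varepsilon)^n)$ operations by an algorithm designed for that polynomial [8].

We prove that the exponent $n$ can be lowered by a constant factor for every hidden causal field on the square grid with the 4-adjacency (Theorem 7 and Corollary 8). No homogeneity, positivity or mixing is assumed, and the observation is arbitrary.

The idea is as follows. The secondary diagonals reach length $n$ only in the middle of the image, so it is enough to cross a band around the longest one. This band is a chain of blocks. We write each block as a sum of two parts. The first part nearly breaks the chain, so that the end where the vectors shrink can be treated before the end where they grow. The second part has deficient rank, and if it is chosen in every block, the vectors can be kept in compressed form throughout.

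Several ingredients come from elsewhere. The interpolation in Lemma 3 is the device by which Alman and Williams [2] showed that Walsh–Hadamard matrices are not rigid. Borrowing a register which is already in use [3], and cutting an operator into Kronecker products [15], are familiar for quantum circuits. We also use a theorem on rectangular matrix multiplication [14]. A "signed tensor crossing" is mentioned in [19]. We have not had access to the full texts of [18,19,20], and a statement close to Lemma 3 may occur in that line of work, so we claim no priority for this lemma. Our contribution is Theorems 6, 7 and 9 and their corollaries.

Chapter II puts the forward-backward method in operator form and shows that its exponent cannot be lowered without subtraction. Chapter III contains the algebraic argument. Chapter IV applies it to causal fields and then to fields with pair interactions.

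## II. The forward-backward method on the square grid

### II.1. Hidden fields and weighted sums

We follow the notation of [17]. Let $V=\{1,\ldots,n\}^2$, the first index being the row. For $x=(i,j)$ we set

$$P(x)\doteq\{(i-1,j),(i,j-1)\}\cap V,\qquad PE(x)\doteq P(x)\cup\{x\}.$$

The set $\Gamma$ of states has size $c\ge2$, and one of its elements is called $0$. For $F\subseteq V$, $\mathcal C[F]$ is the set of maps $F\to\Gamma$, and $\lambda_F$ is the restriction to $F$ of a configuration $\lambda$. A hidden causal Markov field under memoryless noise, with observation $\xi$, has the joint law

$$\mathbf p(\lambda,\xi)=\prod_{x\in V}\mathbf p(\lambda_x/\lambda_{P(x)})\cdot\mathbf p(\xi_x/\lambda_x).\tag{1}$$

More generally, a *system of weights* $f$ consists of arbitrary tables $f_x:\mathcal C[PE(x)]\to\mathbb R$, and we set

$$Z(f)\doteq\sum_{\lambda\in\mathcal C[V]}\ \prod_{x\in V}f_x(\lambda_{PE(x)}).$$

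Every probability $\mathbf p(\lambda_F,\xi_{F'})$ is such a sum. Indeed, take for $f_x$ the transition probability at $x$, multiplied by the noise probability if $x\in F'$, and by the indicator of the prescribed state if $x\in F$.

An *operation* is an addition, subtraction or multiplication of two numbers. Rational constants are allowed.

### II.2. The operator form

A *register* is a finite-dimensional real vector space with a chosen basis. Several registers are combined by the tensor product, and a linear map on some of them is extended by the identity on the others. Maps on disjoint sets of registers commute.

To each column of the grid we associate a register $\mathbb R^\Gamma$. A basis vector of the product of these registers is a list of $n$ states. Write $f_{ij}(s;a,b)$ for the weight of pixel $(i,j)$ when it has state $s$, its left neighbour has state $a$ and its upper neighbour has state $b$. Missing neighbours are ignored. The operator $g_{ij}$ acts on columns $j-1$ and $j$ (on column $1$ alone if $j=1$) by

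$$g_{ij}:\ (\ldots,a,b,\ldots)\longmapsto\sum_{s\in\Gamma}f_{ij}(s;a,b)\cdot(\ldots,a,s,\ldots).$$

Let $u_0$ be the basis vector $(0,\ldots,0)$, and let $\sigma$ be the linear form which adds all coordinates. Expanding the product gives

$$Z(f)=\sigma\,(g_{nn}\cdots g_{n1})\cdots(g_{1n}\cdots g_{11})\,u_0.\tag{2}$$

The operators are applied in *raster order*. Each costs $O(c)$ operations per coordinate, so (2) costs $O(n^2c^{n+1})$ operations. This is the forward recursion on rows. We will need to change its order.

**Lemma 1.** *Let $\kappa:V\to\mathbb Z$ satisfy $\kappa(i,j)\le\kappa(i',j')$ whenever $i\le i'$ and $i+j\le i'+j'$. Then (2) remains valid if the operators are applied by increasing $\kappa$, and in raster order for equal $\kappa$.*

**Proof.** Suppose that $(i,j)$ precedes $(i',j')$ in raster order and that their operators share a column. Then either $i=i'$ and $j<j'$, or $i<i'$ and $j\le j'+1$. In both cases $i\le i'$ and $i+j\le i'+j'$, so the two operators keep their order. Thus only commuting operators are interchanged. ∎

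### II.3. Methods without subtraction

The forward-backward and junction tree methods obtain $Z(f)$ from the table entries by additions and multiplications. The next result shows that no rearrangement of this kind lowers the exponent. Its proof is the counting argument of [11,12], arranged so that the bound is uniform in $n$ and $c$.

We use the fact that the $n\times n$ grid graph has branch-width $n$ [16]. Thus, if the edges of the grid are the leaves of a tree of maximum degree three, then some edge of the tree divides them into two classes such that at least $n$ pixels are incident to both classes.

**Proposition 2.** *Let $n\ge4$. A straight-line program which uses only additions, multiplications and positive constants, and which computes $Z(f)$ as a polynomial in the table entries, has at least $c^n$ operations.*

**Proof.** For $F\subseteq V$, let $m_{\lambda,F}$ be the monomial $\prod_{x\in F}f_x(\lambda_{PE(x)})$, and set

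$$\partial F\doteq\bigcup_{x\in F}PE(x)\ \cap\ \bigcup_{x\notin F}PE(x).$$

Fix $\lambda$ and trace the production of $m_{\lambda,V}$ backwards, following one operand at each addition and both at each multiplication. We obtain a tree whose non-constant leaves correspond bijectively to $V$. Each node is a value $g$ of the program, with a set $F\subseteq V$ of leaves below it. The monomial $m_{\lambda,F}$ occurs in $g$. Since nothing cancels, the product of $m_{\lambda,V-F}$ with any monomial of $g$ occurs in $Z$.

Attach to each leaf $x$ the grid edges joining $x$ to $P(x)$, and prune the branches which carry no grid edge. Every edge of the resulting tree cuts off either a single grid edge, or the grid edges attached to one of the sets $F$. In the first case at most two pixels are incident to both classes. In the second case all such pixels lie in $\partial F$. Hence some node has $|\partial F|\ge n$. As $|PE(x)|\le3$, this node is an operation, and we assign it to $\lambda$.

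Suppose that the same operation is assigned to $\lambda$ and $\lambda'$, with sets $F$ and $F'$. Then $m_{\lambda',F'}\,m_{\lambda,V-F}$ occurs in $Z$. This forces $F'=F$ and $\lambda'_{\partial F}=\lambda_{\partial F}$. Each operation is therefore assigned to at most $c^{n^2-n}$ of the $c^{n^2}$ configurations. ∎

## III. Exchanges and staircases

This chapter concerns arbitrary matrices and makes no reference to probabilities.

### III.1. A decomposition of the exchange operator

Given two registers of dimension $D$, their *exchange* is the operator $S:u\otimes u'\mapsto u'\otimes u$. Writing it as a sum of Kronecker products requires $D^2$ terms. Far fewer are needed if we allow an error whose rank is small compared with $D^2$. For $0<\delta\le1$ we set

$$\beta\doteq\delta\log_2(4e/\delta),\qquad\gamma\doteq\delta^2/2.\tag{3}$$

Note that $\beta\to0$ as $\delta\to0$.

**Lemma 3.** *For $D\ge2$ and $0<\delta\le1$ there is a rational matrix $R$ on $\mathbb R^D\otimes\mathbb R^D$ such that:*

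*(i) $R=\sum_{\alpha=1}^rA_\alpha\otimes B_\alpha$, with rational $D\times D$ matrices $A_\alpha,B_\alpha$ and $r\le(2D)^\beta$;*

*(ii) $S-R$ has rank at most $8D^{2-\gamma}$;*

*(iii) $R$ can be applied to a vector in $O(D^2\log^2D)$ operations.*

**Proof.** Suppose first that $D=2^q$, so that each register is a product of $q$ factors $\mathbb R^2$. Let $S_j$ exchange the $j$th factors of the two registers. The $S_j$ are commuting involutions with product $S$. On its own four-dimensional space, $S_j$ has the eigenvalue $1$ three times and the eigenvalue $-1$ once. Hence

$$N\doteq\sum_{j=1}^q\frac{I-S_j}{2}$$

is diagonalizable, and its eigenvalue $\ell\in\{0,\ldots,q\}$ has multiplicity $\binom q\ell3^{q-\ell}$. On the corresponding eigenspace, $S$ equals $(-1)^\ell$.

There are at most $\lfloor\delta q\rfloor+1$ integers $\ell$ with $|\ell-q/4|\le\delta q/2$. Choose a rational polynomial $Q$ of degree at most $\delta q$ such that $Q(\ell)=(-1)^\ell$ for all of them, and set $R=Q(N)$.

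(i): $R$ is a linear combination of products of at most $\delta q$ distinct $S_j$. Each $S_j$ is a sum of four Kronecker products. Therefore

$$r\le\sum_{\ell\le\delta q}\binom q\ell4^\ell\le(4/\delta)^{\delta q}\sum_{\ell=0}^q\binom q\ell\delta^\ell\le(4e/\delta)^{\delta q}=D^\beta.$$

(ii): $S-R$ vanishes on the eigenspaces with $|\ell-q/4|\le\delta q/2$. The multiplicities, divided by $4^q$, form the binomial law with parameters $q$ and $1/4$. By Hoeffding's inequality [10], this law gives mass at most $2e^{-2y^2/q}$ to the values at distance at least $y$ from $q/4$. Taking $y=\delta q/2$, we get

$$\operatorname{rank}(S-R)\le2\cdot4^qe^{-\delta^2q/2}\le2D^{2-\gamma}.$$

(iii): Each $S_j$ permutes coordinates, so $N$ is applied in $O(qD^2)$ operations. Horner's rule applies $Q(N)$ with at most $q$ applications of $N$.

For general $D$, take $D\le2^q<2D$ and select the same $D$ basis vectors in both registers. The exchange in dimension $D$ is the corresponding submatrix of the exchange in dimension $2^q$. We take the same submatrix of $Q(N)$. Neither the number of Kronecker products nor the rank of the difference increases, and (iii) follows by padding vectors with zeros. ∎

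A similar decomposition holds for any operator on two registers, provided that a third register is present. The content of the third register is arbitrary.

**Corollary 4.** *Take $\delta=1/100$, so that $\beta<1/8$ and $\gamma=1/20000$. Let $W_1,W_2,W_3$ be registers of dimension $D\ge2$, and let $G$ act on $W_1\otimes W_2$. Then on $W_1\otimes W_2\otimes W_3$ we have*

$$G=H+YX,$$

*where:*

*(i) $H$ is a sum of at most $(2D)^{1/4}$ products $A\otimes B$, with $A$ acting on $W_1$ and $B$ on $W_2\otimes W_3$;*

*(ii) $X$ maps $W_1\otimes W_2\otimes W_3$ to $\mathbb R^\rho$ and $Y$ maps in the opposite direction, where $\rho\le16D^{3-\gamma}$ depends only on $D$.*

*All these matrices can be computed from $G$ in $O(D^9)$ operations.*

**Proof.** Let $S$ and $R$ act on $W_1\otimes W_3$. The operator $\tilde G=SGS$ acts on $W_2\otimes W_3$ only, and $G=S\tilde GS$. We set

$$H=R\tilde GR=\sum_{\alpha,\alpha'}(A_\alpha A_{\alpha'})\otimes(B_\alpha\tilde GB_{\alpha'}),$$

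which has $r^2\le(2D)^{1/4}$ terms. Moreover,

$$G-H=(S-R)\tilde GS+R\tilde G(S-R).$$

As an operator on all three registers, $S-R$ has a fixed rational factorization $Y_0X_0$ through a space of dimension at most $8D^{3-\gamma}$. We can thus take

$$Y=\begin{pmatrix}Y_0&R\tilde GY_0\end{pmatrix},\qquad X=\begin{pmatrix}X_0\tilde GS\\X_0\end{pmatrix}.$$

The computation consists of $O(1)$ products of matrices of size $O(D^3)$ and $O(r^2)$ products of matrices of size at most $D^2$. ∎

### III.2. Staircases

We need the following theorem of Lotti and Romani [14]. Let $\omega(1,1,b)$ be the infimum of the numbers $\tau$ such that a $q\times q$ matrix can be multiplied by a $q\times q^b$ matrix in $O(q^\tau)$ operations. Then $\omega(1,1,b)-b\to1$ as $b\to\infty$.

**Lemma 5.** *For every $\eta>0$ there are an integer $b$ and a constant $C$ with the following property. A matrix with at most $q$ rows and at most $q$ columns can be applied to $M\ge q^b$ vectors in at most $CMq^{1+\eta}$ operations.*

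**Proof.** Choose $b$ with $\omega(1,1,b)<b+1+\eta$. Pad with zeros, and divide the vectors into at most $2M/q^b$ groups of size $q^b$. ∎

Let $W_1,\ldots,W_k$ be registers of dimension $D=d^2$. A *staircase of length $k$* is a map

$$\Phi=J'G_{k-1}\cdots G_2G_1J,$$

where $G_s$ acts on $W_s\otimes W_{s+1}$, $J$ maps $\mathbb R^d$ to $W_1$, and $J'$ maps $W_k$ to $\mathbb R^d$. All these matrices are arbitrary and given explicitly. The input and output of $\Phi$ have length $D^{k-1/2}$, but direct evaluation passes through vectors of length $D^k$. This can be avoided.

**Theorem 6.** *Let $\gamma=1/20000$. There is an absolute constant $k$ such that, for every $D=d^2\ge4$, every staircase of length $k$ can be applied to a vector in $O(D^{k-\gamma/2})$ operations. The implied constant is absolute.*

**Proof.** Take $\eta=\gamma/10$ in Lemma 5, and fix an odd integer $k=2m+1\ge5b+16$. We may suppose that $16D^{-\gamma}\le1$, since smaller values of $D$ are covered by the implied constant. Then $\rho\le D^3$ in Corollary 4.

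Call a *step* the application of a matrix with at most $D^5$ rows and columns to some registers, the remaining registers having total dimension $M\ge D^{k-5}\ge D^{5b}$. Apply Lemma 5, taking for $q$ the larger side of the matrix. It shows that a step whose input and output have length at most $L$ costs

$$O(L\cdot D^{5\eta})=O(L\cdot D^{\gamma/2})\tag{4}$$

operations.

For $s=1,\ldots,m$, let $T_s=G_{2s}G_{2s-1}$, which acts on $W_{2s-1}\otimes W_{2s}\otimes W_{2s+1}$. Apply Corollary 4 to $G_{2s-1}$ on these three registers. Since $G_{2s}$ acts on the last two of them, it can be absorbed into the matrices $B$ and into $Y$. We obtain

$$T_s=H_s+E_s,\qquad E_s=Y_sX_s.$$

Here $H_s$ is a sum of $O(D^{1/4})$ products $A\otimes B$, with $A$ acting on $W_{2s-1}$ and $B$ on $W_{2s}\otimes W_{2s+1}$, and $E_s$ factors through $\mathbb R^\rho$. Expanding according to the first index at which $H_s$ is chosen, we get

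$$T_m\cdots T_1=\sum_{s=1}^mT_m\cdots T_{s+1}\,H_s\,E_{s-1}\cdots E_1\ +\ E_m\cdots E_1.\tag{5}$$

We evaluate the two kinds of terms in different orders.

1) *The terms containing some $H_s$.* After expanding $H_s$, these contribute to $\Phi$ a total of $O(D^{1/4})$ maps of the form

$$(J'\,T_m\cdots T_{s+1}\,B)\cdot(A\,E_{s-1}\cdots E_1\,J).$$

The left bracket involves only the registers numbered $2s,\ldots,k$, and the right bracket only those numbered $1,\ldots,2s-1$. We may therefore apply the left bracket first.

While we do so, the first register still has dimension $d$. While we then apply the right bracket, the last register already has dimension $d$. Thus there are at most $m+3$ steps, and every vector has length at most $D^{k-1/2}$. By (4), all these terms together cost $O(D^{k-1/4+\gamma/2})$ operations.

2) *The last term.* We regroup it as

$$J'E_m\cdots E_1J=(J'Y_m)(X_mY_{m-1})\cdots(X_2Y_1)(X_1J).$$

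Each bracket involves at most five of the original registers. In particular, $X_{s+1}Y_s$ is a map

$$\mathbb R^\rho\otimes W_{2s+2}\otimes W_{2s+3}\longrightarrow W_{2s-1}\otimes W_{2s}\otimes\mathbb R^\rho.$$

We multiply out each bracket on its own registers, which costs $O(D^{15})$ operations and gives a matrix with at most $D^5$ rows and columns. We then apply each bracket as a single step. Between two steps the vector has length

$$\rho D^{k-3}\le16D^{k-\gamma},$$

and the first and last vectors have length $D^{k-1/2}$. By (4), this term costs $O(D^{k-\gamma/2})$ operations.

Adding the results costs $O(D^{k-1/4})$ operations, and preparing the matrices costs $O(D^{15})$. Since $k\ge16$, the total is $O(D^{k-\gamma/2})$. ∎

## IV. Applications

### IV.1. The global method on the square grid

We now show that a band around the longest secondary diagonal is a staircase.

**Theorem 7.** *There are absolute constants $\varepsilon>0$ and $n_0$ such that, for all $n\ge n_0$ and $c\ge2$, the sum $Z(f)$ of any system of weights on the $n\times n$ grid can be computed exactly in at most $c^{(1-\varepsilon)n}$ operations.*

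**Proof.** Let $k$ and $\gamma$ be as in Theorem 6 and its proof. Suppose first that $n=2kt$ for an integer $t$. Give column $j$ the *position* $n+1-j$. Let $W_s$ be the product of the column registers in positions $2t(s-1)+1,\ldots,2ts$. Thus $D=c^{2t}$ and $d=c^t$.

We set $\kappa(i,j)=0$ if $i+j\le n+1-t$, and $\kappa(i,j)=k$ if $i+j\ge n+2+t$. The remaining pixels form the band, where we set

$$\kappa(i,j)=\begin{cases}1&\text{if }i\le3t;\\ s&\text{if }(2s-1)t<i\le(2s+1)t,\quad1<s<k-1;\\ k-1&\text{if }i>(2k-3)t.\end{cases}$$

This map satisfies the hypothesis of Lemma 1. We examine the three regions in turn.

1) If $\kappa(i,j)=0$, then $j\le n-t$, so $g_{ij}$ does not involve positions $1,\ldots,t$. These operators therefore transform $u_0$ into $Ju$, where $J:\mathbb R^d\to W_1$ inserts the state $0$ in those positions. The vector $u$ has length $c^{n-t}$ and is computed in $O(n^2c^{n-t+1})$ operations.

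2) If $(i,j)$ lies in the band, then $i-t\le n+1-j\le i+t-1$. Hence $g_{ij}$ involves only positions in $[i-t,i+t]\cap[1,n]$. When $\kappa(i,j)=s$, all these positions belong to $W_s$ or $W_{s+1}$. The product of the operators with $\kappa=s$ is thus an operator $G_s$ on $W_s\otimes W_{s+1}$. Its matrix is found by applying it to the $D^2$ basis vectors, in $O(n^2cD^4)$ operations.

3) If $\kappa(i,j)=k$, then $j-1\ge t+1$, so $g_{ij}$ does not involve the last $t$ positions. The summation over these positions, which is part of $\sigma$, can thus be made before these operators are applied. It is a map $J':W_k\to\mathbb R^d$. What remains is a linear form $\varphi$, which is evaluated in $O(n^2c^{n-t+1})$ operations.

By Lemma 1,

$$Z(f)=\varphi(J'G_{k-1}\cdots G_1Ju).$$

Theorem 6 evaluates the staircase in $O(D^{k-\gamma/2})=O(c^{n-\gamma t})$ operations. As $D^4=c^{8t}\le c^{n-t}$, the whole computation costs $O(n^2c^{\,1+n-\gamma t})$.

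For arbitrary $n$, add fewer than $2k$ rows at the bottom and as many columns on the right, so that the side becomes a multiple of $2k$. Give each new pixel weight $1$ in state $0$ and weight $0$ in every other state. This leaves $Z(f)$ unchanged, and the cost is

$$O\!\left(n^2c^{\,2k+1+(1-\gamma/(2k))n}\right),$$

with an absolute implied constant. Take $\varepsilon=\gamma/(4k)$. Since $c\ge2$, this cost is at most $c^{(1-\varepsilon)n}$ for all $n$ beyond a bound independent of $c$. ∎

**Corollary 8.** *There are absolute constants $\varepsilon>0$ and $n_0$ with the following property. For $n\ge n_0$, any hidden field (1) on the $n\times n$ grid and any observation $\xi$, the likelihood $\mathbf p(\xi)$ and all the numbers*

$$\mathbf p(\xi,\lambda_x),\qquad\mathbf p(\xi,\lambda_{PE(x)})\qquad(x\in V)$$

*can be computed exactly in a total of at most $c^{(1-\varepsilon)n}$ operations.*

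**Proof.** These are $O(n^2c^3)$ numbers, each of the form $Z(f)$ by Section II.1. Apply Theorem 7 to each of them, halve $\varepsilon$ and enlarge $n_0$. ∎

The numbers $\mathbf p(\xi,\lambda_x)$ are those maximized by the global method (5°) of [17], and division by $\mathbf p(\xi)$ gives the posterior probabilities. The numbers $\mathbf p(\xi,\lambda_{PE(x)})$ are those needed for Baum's re-estimation of the transition probabilities. The same argument covers the sequential compound and look-ahead methods of [17], which use only part of $\xi$.

### IV.2. Fields with pair interactions

When the weights involve only pairs of 4-adjacent pixels, Lemma 5 can be dispensed with, and we obtain explicit constants. This case includes hidden Ising and Potts models with arbitrary couplings, since a factor depending on one pixel can be absorbed into an adjacent pair.

We begin with a torus of $m$ rows and $w$ columns. Indices being taken cyclically, its sum is

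$$Z=\sum_\lambda\prod_{i,j}h_{ij}(\lambda_{i,j},\lambda_{i,j+1})\,h'_{ij}(\lambda_{i,j},\lambda_{i+1,j}),\tag{6}$$

where the $h_{ij}$ and $h'_{ij}$ are arbitrary real tables. The usual method repeats the forward recursion for each state of the first row, and costs about $c^{2w}$ operations.

**Theorem 9.** *For every integer $a\ge1$ there are $\varepsilon_a>0$ and $w_a$ such that, for $w\ge w_a$, $m\le aw$ and $c\ge2$, the sum (6) can be computed exactly in at most $c^{(2-\varepsilon_a)w}$ operations. One can take $\varepsilon_1=3\cdot10^{-5}$ and $\varepsilon_8=3\cdot10^{-7}$.*

**Proof.** We may suppose that $w=8t$. Indeed, we can insert at most seven copies of the last column, tied to it by horizontal weights which are indicators of equality, and having vertical weights $1$. Implied constants below depend only on $a$.

As before, each column has a register $\mathbb R^\Gamma$. Each $h_{ij}$ defines a diagonal *horizontal* operator on two adjacent columns, and each $h'_{ij}$ defines a *vertical* operator on one column. Then $Z$ is the trace of the product of all these operators, taken row by row, with the horizontal operators of a row applied before its vertical ones.

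Divide the columns into a left half $1,\ldots,4t$ and a right half. The $j$th column of either half has *depth* $\min(j,4t+1-j)$. The depths of adjacent columns differ by at most one, and adjacent columns in different halves both have depth one.

Divide the rows into $8a$ consecutive strips, possibly empty, of at most $t$ rows each. Call an operator in the $\ell$th row of a strip *late* if all its columns have depth at most $\ell$, and *early* otherwise. A late operator in row $\ell$ commutes with every early operator which follows it in the strip:

— an early vertical operator in a row $\ell'\ge\ell$ acts at depth greater than $\ell$;

— an early horizontal operator in a row $\ell'>\ell$ acts at depths at least $\ell'$;

— a horizontal operator in row $\ell$ follows only diagonal operators of that row.

The product of a strip is therefore $GC$, where $C$ collects the early operators and $G$ the late ones. Each factor of $C$ acts within one half, and $G$ acts on the columns of depth at most $t$.

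Let $S$ exchange the $2t$ right columns of depth at most $t$ with the $2t$ left columns of depth greater than $t$. These two groups are registers of dimension $D=c^{2t}$. Each half has dimension $D^2$ and the whole space has dimension $D^4$. We have $GC=S\tilde GSC$, where $\tilde G=SGS$ is obtained by renaming columns and acts on the left half only. Hence

$$Z=\operatorname{tr}(SC_{16a}\cdots SC_2\,SC_1),$$

where each $C_s$ is a product of horizontal and vertical operators, each acting within one half. There are $O(w^2)$ such operators in all.

Choose $\delta$ in (3) such that $16a\beta\le11/4$, and take $R$ from Lemma 3. Replacing the factors $S$ by $R$ one at a time gives

$$Z=\operatorname{tr}(RC_{16a}\cdots RC_1)+\sum_{s=1}^{16a}\operatorname{tr}\big(SC_{16a}\cdots SC_{s+1}\,(S-R)C_s\,RC_{s-1}\cdots RC_1\big).\tag{7}$$

1) *The terms containing $S-R$.* By cyclicity, each has the form $\operatorname{tr}(M(S-R))$. On the whole space, Lemma 3(ii) gives $S-R=\sum_\ell y_\ell x_\ell$, with at most $8D^{4-\gamma}$ fixed column vectors $y_\ell$ and row vectors $x_\ell$. The trace is then $\sum_\ell x_\ell My_\ell$. Applying the factors of $M$ successively, and using Lemma 3(iii), we obtain each summand in $O(w^2cD^4)$ operations. These terms thus cost $O(w^2cD^{8-\gamma})$.

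2) *The first term.* Expand every $R$ by Lemma 3(i). This gives at most $(2D)^{16a\beta}\le(2D)^{11/4}$ terms. Each is the trace of a Kronecker product of two operators, one on each half, and so is a product of two traces. Each of those is found by applying its factors to the $D^2$ basis vectors, at a cost of $O(w^2cD^3)$ per vector. The first term of (7) thus costs $O(w^2cD^{31/4})$.

Our choice of $\delta$ implies $\gamma<1/4$, so the total is $O(w^2c^{\,1+(2-\gamma/4)w})$. Allowing for the inserted columns, any $\varepsilon_a<\gamma/4=\delta^2/8$ is admissible for large $w$, uniformly in $c$.

For $a=1$ take $\delta=1/60$; then $16\beta<2.50$ and $\delta^2/8>3.4\cdot10^{-5}$. For $a=8$ take $\delta=1/600$; then $128\beta<2.71$ and $\delta^2/8>3.4\cdot10^{-7}$. ∎

A square with free boundary becomes periodic if it is scanned around its centre, as with Baxter's corner transfer matrices [5].

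**Corollary 10.** *For all $n$ beyond an absolute bound and all $c\ge2$, a sum with arbitrary pair interactions between 4-adjacent pixels of the $n\times n$ grid can be computed exactly in at most $c^{(1-10^{-7})n}$ operations.*

**Proof.** Adding a row and a column fixed in state $0$ if necessary, we may take the grid to be $\{-\ell,\ldots,\ell\}^2$, with $\ell\le n/2$. For $0\le j\le\ell$, *ring $j$* is the set of pixels of maximum norm $j$. Let $z_1,\ldots,z_{8\ell}$ be the pixels of ring $\ell$ in cyclic order. Let $\pi(i,j)$ be the pixel obtained by clipping both coordinates of $z_i$ to $[-j,j]$.

For $j\ge1$, as $i$ makes one turn, $\pi(i,j)$ goes once around ring $j$, at each step staying in place or moving to the next pixel. For $j=0$ it is constant.

We define weights on a torus with rows $i=1,\ldots,8\ell$ and columns $j=0,\ldots,\ell$. If $\pi(i,j)=\pi(i+1,j)$, let $h'_{ij}$ be the indicator of equality. Otherwise let it be the interaction between these two pixels. The configurations of the torus which satisfy the equalities correspond bijectively to those of the grid, and each interaction within a ring occurs exactly once.

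Up to a quarter turn, any other edge of the grid joins $(j,y)$ to $(j+1,y)$, with $|y|\le j$. These pixels are $\pi(i,j)$ and $\pi(i,j+1)$ for $z_i=(\ell,y)$, and we take their interaction as $h_{ij}$. All other horizontal weights are $1$.

The sum (6) is now the required one. Theorem 9, with $a=8$ and $w=\ell+1$, gives an exponent of at most $(2-3\cdot10^{-7})(n/2+1)$. This is below $(1-10^{-7})n$ for large $n$. ∎

We end with some remarks on the scope of these results. The algorithms make no tests on the data. Their constants come from polynomial interpolation, from Gaussian elimination on the matrix $S-R$ of size $D^2$, and, in Theorem 7, from one fixed matrix multiplication scheme. We have counted arithmetic operations only. The savings are far too small to be of practical use, especially in Theorem 7, where $\varepsilon$ depends on the large integer $b$ of Lemma 5.

The shape of the image also matters. By padding, Theorem 7 still improves the exponent $m$ for an $m\times n$ rectangle with $m\le n\le(1+\varepsilon)m$, but it says nothing for longer rectangles. Nor does it cover the 8-adjacency, for which a single secondary diagonal is no longer a separator. We do not know whether the forward-backward exponent can be lowered in these two cases.

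## References

[1] K. Abend, T.J. Harley, L.N. Kanal: Classification of Binary Random Patterns. *IEEE Trans. Information Theory*, Vol. IT-11, pp. 538–544, 1965.

[2] J. Alman, R. Williams: Probabilistic Rank and Matrix Rigidity. *Proc. 49th ACM Symposium on Theory of Computing*, 2017.

[3] A. Barenco et al.: Elementary Gates for Quantum Computation. *Physical Review A*, Vol. 52, pp. 3457–3467, 1995.

[4] L.E. Baum: An Inequality and Associated Maximization Technique in Statistical Estimation for Probabilistic Functions of Markov Processes. *Inequalities*, Vol. 3, pp. 1–8, 1972.

[5] R.J. Baxter: *Exactly Solved Models in Statistical Mechanics.* Academic Press, 1982.

[6] C. Brand, R. Curticapean, P. Kaski, B. Li, I. Orzel, T. Seppelt, J. Wang: Beyond Bilinear Complexity: What Works and What Breaks with Many Modes? arXiv:2602.11975, 2026.

[7] V. Chandrasekaran, N. Srebro, P. Harsha: Complexity of Inference in Graphical Models. *Proc. 24th Conference on Uncertainty in Artificial Intelligence*, 2008.

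[8] R. Curticapean: Get Permanent Results Faster by Counting Stars. arXiv:2611.03636, 2026.

[9] H. Derin, H. Elliott, R. Cristi, D. Geman: Bayes Smoothing Algorithms for Segmentation of Binary Images Modeled by Markov Random Fields. *IEEE Trans. Pattern Analysis & Machine Intelligence*, Vol. PAMI-6, pp. 707–720, 1984.

[10] W. Hoeffding: Probability Inequalities for Sums of Bounded Random Variables. *J. American Statistical Association*, Vol. 58, pp. 13–30, 1963.

[11] M. Jerrum, M. Snir: Some Exact Complexity Results for Straight-Line Computations over Semirings. *J. ACM*, Vol. 29, pp. 874–897, 1982.

[12] B. Komarath, A. Pandey, C.S. Rahul: Graph Homomorphism Polynomials: Algorithms and Complexity. arXiv:2011.04778, 2020.

[13] S.L. Lauritzen, D.J. Spiegelhalter: Local Computations with Probabilities on Graphical Structures and their Application to Expert Systems. *J. Royal Statistical Society B*, Vol. 50, pp. 157–224, 1988.

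[14] G. Lotti, F. Romani: On the Asymptotic Complexity of Rectangular Matrix Multiplication. *Theoretical Computer Science*, Vol. 23, pp. 171–185, 1983.

[15] I.L. Markov, A. Fatima, S.V. Isakov, S. Boixo: Quantum Supremacy Is Both Closer and Farther than It Appears. arXiv:1807.10749, 2018.

[16] N. Robertson, P.D. Seymour: Graph Minors. X. Obstructions to Tree-Decomposition. *J. Combinatorial Theory B*, Vol. 52, pp. 153–190, 1991.

[17] C. Ronse: A General Model for Causal Markov Fields. Working document, Philips Research Laboratory Brussels, Aug. 1985.

[18] After ETH: Subexponential Parameterized Algorithms for Undirected Paths and Cycles. arXiv:2612.13406, 2026.

[19] Classical Algorithms for Quantum Many-Body Systems in Equilibrium. arXiv:2612.15446, 2026.

[20] A Refutation of #ETH via Ring CSPs, and Its Algorithmic Consequences. arXiv:2612.34699, 2026.
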